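# Optimal Label Protection in Two-party Split Learning for Arbitrary Covariances via an Exact Semidefinite Program

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the optimal Gaussian noise for hiding labels in two-party split learning when the gradients of the two classes are Gaussian with arbitrary covariance matrices. The theorem of Li et al. behind the Marvell defense assumes isotropic gradients and commuting noise covariances. We remove both assumptions. The design problem is not convex, but we show that its privacy–power trade-off is traced exactly by a one-parameter family of explicit semidefinite programs, with blocks of size at most $3d$ in dimension $d$. The optimal noise is unique, and the noises of the two classes share at most one direction. We then quantify what restrictions on the noise cost. Commuting covariances cost a worst-case factor of exactly $d$ in power. At small leakage, and allowing a constant factor in leakage, Gaussian noise costs a worst-case factor of $\Theta(1/(p\log(1/p)))$ over arbitrary independent noise. Here $p$ is the minority class fraction, and the bound does not depend on the dimension or the covariances.

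## 1 Introduction

Organizations often hold different information about the same people and cannot pool it. *Vertical federated learning* lets them train a model together anyway. For example, a publisher may know what its users read, while an advertiser knows which of them bought a product. In *split learning* [5], the party with the features (the *passive party*) runs the lower layers of a network, and the party with the labels (the *active party*) runs the upper layers. For each example, the active party returns a gradient at the *cut layer* between them.

Li et al. [6, 7] showed that these gradients reveal the labels. Their defense, Marvell, adds class-dependent Gaussian noise that minimizes the symmetrized KL divergence between the two classes under a power budget. Their main theorem (Theorem 1 of [6], Theorem 2 of [7]) says that each optimal noise covariance is an isotropic matrix plus a rank-one matrix along the difference of the class means. It assumes that the gradients are **isotropic** Gaussians and that the two noise covariances **commute**. These assumptions reduce a nonconvex problem in two matrices to a problem in four scalars.

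In this work, we solve the matrix problem itself.

- For arbitrary gradient covariances, possibly singular and non-commuting, we give an exact semidefinite program for the optimal Gaussian noise. We also prove uniqueness and describe the structure of the optimum (Theorem 1).
- We show that commuting noise can need $d$ times the optimal power, and that noise of the Marvell form can need unboundedly more (Theorem 2).
- We show that our solution is within a dimension-free factor of the best independent noise of any distribution. We find the sharp order of this factor in the class imbalance (Theorem 3).

### 1.1 Related work

**Label protection.** The closest result is the theorem of Li et al. described above. The later version [7] adds an AUC guarantee and keeps both assumptions. Subsequent defenses also address other channels, such as the forward embedding [14]. We know of no earlier solution of the noise design problem for general covariances.

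**Optimizing noise covariances.** Nikolov and Tang [10] optimize the Gaussian covariance for private mean estimation and compare it with other unbiased mechanisms. Do and Alabi [4] compute an optimal covariance by semidefinite programming. Chen and Ohrimenko [1] calibrate noise to hide which of two Gaussians with equal covariance generated the data. These works choose **one** covariance to hide a shift of the mean. Our problem has **two** covariances, which must also hide a difference in shape, and this is the source of its nonconvexity.

**Techniques.** The Gaussian KL divergence is known to be geodesically convex in the covariances [11]; see also [13]. This offers another route to uniqueness, but does not by itself give a semidefinite program, and we do not use it. Our proof combines two classical ideas: relaxing a Riccati equation to a matrix inequality [15], and solving a complementarity problem by minimizing its gap [2]. The new ingredient is a gap function in which the nonconvex terms of the two classes cancel. Theorem 3 uses variational lower bounds on divergences [8]. Its two-point example is in the spirit of the extremal distributions for divergences with given means and variances [9].

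## 2 Label leakage with anisotropic gradients

We first fix the setting, and then explain why the shape of the covariances matters.

### 2.1 Split learning with two classes

The passive party computes $f(X)\in\mathbb R^d$. The active party computes the logit $h(f(X))$ and the predicted probability $\widetilde p_1$. Under the cross entropy loss, the returned gradient for label $y\in\{0,1\}$ is $g=(\widetilde p_1-y)\nabla h(f(X))$. We model the gradient of class $k$ as
$$g^{(k)}\sim\mathcal N(\bar g^{(k)},C_k),\qquad C_k\succeq0,$$
with known parameters, and put $\Delta=\bar g^{(1)}-\bar g^{(0)}$. The class fractions are $p_1=p$ and $p_0=1-p$. By symmetry we take $0<p\le 1/2$. We write $k'=1-k$.

### 2.2 Leakage that an isotropic model misses

- Observation 1: Cut layer gradients can be **far from isotropic**. They lie in the row space of the first weight matrix of $h$. If $h$ is affine, both $C_k$ have rank at most one.
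- Observation 2: Shape **alone** can reveal the label. Let $\Delta=0$, $C_0=\mathrm{diag}(2I_{d/2},I_{d/2})$ and $C_1=\mathrm{diag}(I_{d/2},2I_{d/2})$. The isotropic fits of the two classes are identical and report no leakage. Yet comparing the norms of the two halves of $g$ recovers the label with error tending to zero as $d\to\infty$.

## 3 Protecting gradients with arbitrary covariances

### 3.1 Formulating the problem

The active party sends $\tilde g^{(k)}=g^{(k)}+n^{(k)}$, where $n^{(k)}$ is independent of $g^{(k)}$ and has mean zero and covariance $\Sigma_k$. Let $Q_k$ be the law of $\tilde g^{(k)}$, and let $\Sigma=(\Sigma_0,\Sigma_1)$. The problem posed in [6] is
$$\min\ \mathrm{sumKL}:=\mathrm{KL}(Q_1\|Q_0)+\mathrm{KL}(Q_0\|Q_1)\quad\text{s.t.}\quad \mathrm{pow}(\Sigma):=\sum_kp_k\operatorname{tr}\Sigma_k\le P.\tag{1}$$

We assume throughout that $T:=C_0+C_1+\Delta\Delta^\top\succ0$. This loses no generality. After a translation, both gradients lie in the range of $T$, and projecting the noise onto that range increases neither the power nor sumKL.

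Write $A_k=C_k+\Sigma_k$. For Gaussian noise with $A_0,A_1\succ0$, sumKL equals
$$J(\Sigma)=\tfrac12\left[\operatorname{tr}(A_0^{-1}A_1)+\operatorname{tr}(A_1^{-1}A_0)-2d\right]+\tfrac12\Delta^\top(A_0^{-1}+A_1^{-1})\Delta.\tag{2}$$
The bracket is nonnegative and vanishes only if $A_0=A_1$. If $A_kx=0$ for some $x\ne0$, then $x^\top(A_{k'}+\Delta\Delta^\top)x>0$ because $T\succ0$. The two laws are then mutually singular, and $J=\infty$.

Let $J^*(P)$ be the optimal value of (1) over Gaussian noise. The function $J$ is not convex, as the scalar expression $a/b+b/a$ already shows.

### 3.2 Optimizing over all Gaussian perturbations

For a price $\lambda>0$, let $F_\lambda=2J+\lambda\,\mathrm{pow}$, and let $\nabla_k$ be its gradient in $\Sigma_k$. We call a positive semidefinite pair with finite $J$ *stationary* if $\nabla_k\succeq0$ and $\nabla_k\Sigma_k=0$ for both $k$. Every local minimizer of $F_\lambda$ is stationary.

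Consider the following semidefinite program in the variables $\Sigma_k\succeq0$, $M_k\succeq0$ and $t_k\in\mathbb R$, for $k=0,1$. As before, $A_k$ stands for $C_k+\Sigma_k$.
$$\begin{aligned}\min\quad&\Gamma:=\sum_k\big(\operatorname{tr}(C_kM_k)+t_k-\lambda p_k\operatorname{tr}A_k\big)\\ \text{s.t.}\quad&\begin{pmatrix}C_kM_kC_k+A_{k'}+\Delta\Delta^\top&A_k&A_k\\A_k&A_{k'}&0\\A_k&0&(\lambda p_k)^{-1}I\end{pmatrix}\succeq0,\qquad\begin{pmatrix}t_k&\Delta^\top\\\Delta&A_k\end{pmatrix}\succeq0.\end{aligned}\tag{3}$$

**Theorem 1.** *For every $\lambda>0$, the function $F_\lambda$ has exactly one stationary point $\Sigma(\lambda)$, which is its global minimizer. Write $A_k^*=C_k+\Sigma_k(\lambda)$.*

**(a) Exactness.** *Program (3) attains the optimal value $0$, and every feasible point satisfies*
$$\lambda\sum_kp_k\operatorname{tr}\big[(A_k+A_k^*)^{-1}(A_k-A_k^*)^2\big]\le\Gamma.\tag{4}$$
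*In particular, every optimal solution of (3) has $\Sigma=\Sigma(\lambda)$.*

**(b) Budgets.** *The function $\pi(\lambda)=\mathrm{pow}(\Sigma(\lambda))$ is continuous and nonincreasing. Let $P>0$ and suppose $J^*(P)>0$, which always holds if $\Delta\ne0$. Then $\pi(\lambda)=P$ for some $\lambda$, and $\Sigma(\lambda)$ is the unique solution of (1) over Gaussian noise.*

**(c) Structure.** *We have*
$$\operatorname{range}\Sigma_0(\lambda)\cap\operatorname{range}\Sigma_1(\lambda)\subseteq\operatorname{span}\{(p_0A_0^*+p_1A_1^*)^{-1}\Delta\}.$$
*Hence $\operatorname{rank}\Sigma_0(\lambda)+\operatorname{rank}\Sigma_1(\lambda)\le d+1$.*

The objective $\Gamma$ measures the violation of the optimality conditions. By (4), its value at any feasible point certifies how close that point is to the optimal noise. Part (c) says that the only direction the two noises can share is Fisher's discriminant direction for the perturbed classes. The remaining case $J^*(P)=0$ has a closed form, given after the proof. All proofs are in the Appendix.

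To meet a given budget, one bisects on $\lambda$.

**Corollary 1.** *Given rational $C_0,C_1\succ0$, $\Delta$, $p$, $P>0$ and $\delta\in(0,1)$ of total bit length $N$, a deterministic algorithm finds positive semidefinite $\Sigma_0,\Sigma_1$ with $\mathrm{pow}(\Sigma)\le P$ and $J(\Sigma)\le J^*(P)+\delta$ in time polynomial in $N$.*

The program becomes smaller when the anisotropy has low rank.

**Corollary 2.** *Let $C_k=u_kI+E_k$ with $u_k>0$. Let $\mathcal U$ be a subspace containing $\Delta$ and the ranges of $E_0,E_1$. Then $\Sigma_k(\lambda)$ is block diagonal for $\mathcal U\oplus\mathcal U^\perp$. The blocks on $\mathcal U$ solve (3) for the data restricted to $\mathcal U$. The block on $\mathcal U^\perp$ is*
$$\max\Big\{0,\ \frac{u_{k'}}{\sqrt{1+\lambda p_ku_{k'}}}-u_k\Big\}\,I.$$

Taking $E_k=0$ and $\mathcal U=\operatorname{span}\{\Delta\}$ gives $\Sigma_k(\lambda)\in\operatorname{span}\{I,\Delta\Delta^\top\}$. This recovers the solution of Li et al. It also shows that, in their isotropic model, that solution is optimal among all Gaussian perturbations, commuting or not.

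## 4 Comparison with other perturbations

We now compare the solution of Theorem 1 with smaller and larger classes of noise. For $\varepsilon>0$, define the infimum of the power needed to reach $\mathrm{sumKL}\le\varepsilon$ in each class below.

| Symbol | Allowed noise |
|---|---|
| $P_{\rm all}(\varepsilon)$ | any independent zero-mean noise, as in (1) |
| $P_{\rm G}(\varepsilon)$ | Gaussian |
| $P_{\rm com}(\varepsilon)$ | Gaussian with $\Sigma_0\Sigma_1=\Sigma_1\Sigma_0$ |
| $P_{\rm M}(\varepsilon)$ | Gaussian with $\Sigma_k\in\operatorname{span}\{I,\Delta\Delta^\top\}$ (the Marvell form) |

Clearly $P_{\rm all}\le P_{\rm G}\le P_{\rm com}\le P_{\rm M}$.

**Theorem 2.** *We always have $P_{\rm com}(\varepsilon)\le d\,P_{\rm G}(\varepsilon)$. For every $d\ge2$ and every $p$, the supremum of $P_{\rm com}/P_{\rm G}$ over instances and $\varepsilon$ equals $d$, and the supremum of $P_{\rm M}/P_{\rm G}$ is infinite.*

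**Theorem 3.** *In every dimension, the following hold.*

**(a)** *For every instance and every $\varepsilon<1/6$,*
$$P_{\rm G}\Big(\frac{\varepsilon}{1-6\varepsilon}\Big)\le\frac4p\,P_{\rm all}(\varepsilon).$$

**(b)** *For every instance and every $\varepsilon\le1/500$,*
$$P_{\rm G}(50\varepsilon)\le\frac{20}{p\ln(1/p)}\,P_{\rm all}(\varepsilon).$$

**(c)** *If $C_0=C_1=I/6$ and $\|\Delta\|_2=1$, then for all $\varepsilon\le1/3$,*
$$P_{\rm all}(\varepsilon)\le\frac{8p\ln(1/p)}{\varepsilon},\qquad P_{\rm G}(\varepsilon)\ge\frac1{3\varepsilon}.$$

For balanced classes, suppose that noise of any distribution reaches a small leakage $\varepsilon$ with power $P$. By (a), the optimal Gaussian noise at power $8P$ leaks at most $\varepsilon+O(\varepsilon^2)$. By (c), the dependence on $p$ in (b) is optimal up to an absolute constant. We have not optimized the constants.

## 5 Conclusion

In this paper, we solved the Gaussian noise design problem of two-party split learning without isotropy or commutativity, through an exact semidefinite program. We also determined the worst-case cost of commuting noise exactly, and that of Gaussian noise up to constants. The results are theoretical. They concern one release of a Gaussian gradient with known class parameters, and noise that is independent of the gradient given the label. We leave open whether a similar program exists when the objective is the attacker's detection error itself.

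## Appendix

### A.1 Proof of Theorem 1

**Step 1: a minimizer exists.** On a sublevel set of $F_\lambda$, the power is bounded, and so are the $A_k$. By (2) and $C_k\preceq A_k$,
$$\operatorname{tr}(A_k^{-1}T)\le2J+3d.$$
Since $T\succ0$, the inverses $A_k^{-1}$ are bounded too. Sublevel sets are therefore compact, and a global minimizer exists. It is stationary.

**Step 2: rewriting the constraints.** Differentiating (2) gives
$$\nabla_k=A_{k'}^{-1}-A_k^{-1}(A_{k'}+\Delta\Delta^\top)A_k^{-1}+\lambda p_kI.\tag{5}$$
For $A=(A_0,A_1)$, define
$$R_k(A):=A_k\nabla_kA_k=A_kA_{k'}^{-1}A_k+\lambda p_kA_k^2-A_{k'}-\Delta\Delta^\top.$$

At a feasible point of (3), both $A_k$ are positive definite. To see this, suppose $A_{k'}x=0$. The large block for $k$ forces $A_kx=0$, and the small block for $k'$ forces $\Delta^\top x=0$. Thus $x^\top Tx=0$, so $x=0$.

By Schur complements, the two block constraints are therefore equivalent to
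$$A_k\succ0,\qquad C_kM_kC_k\succeq R_k(A),\qquad t_k\ge\Delta^\top A_k^{-1}\Delta\qquad(k=0,1).\tag{6}$$

**Step 3: the nonconvex terms cancel.** We have
$$\operatorname{tr}(A_k^{-1}R_k)=\operatorname{tr}(A_{k'}^{-1}A_k)-\operatorname{tr}(A_k^{-1}A_{k'})+\lambda p_k\operatorname{tr}A_k-\Delta^\top A_k^{-1}\Delta.$$
The first two terms cancel when we sum over $k$. Consequently,
$$\Gamma=\sum_k\Big\{\operatorname{tr}\big[A_k^{-1}(C_kM_kC_k-R_k)\big]+\operatorname{tr}\big[M_k(C_k-C_kA_k^{-1}C_k)\big]+\big[t_k-\Delta^\top A_k^{-1}\Delta\big]\Big\}.\tag{7}$$
At a feasible point, the first and third terms are nonnegative by (6). The second is nonnegative because $C_k\preceq A_k$ implies $C_k^{1/2}A_k^{-1}C_k^{1/2}\preceq I$. Hence $\Gamma\ge0$.

**Step 4: stationary points give $\Gamma=0$.** Let $\Sigma^*$ be any stationary point, with matrices $A_k^*$ and gradients $\nabla_k^*$. Put
$$M_k^*=\nabla_k^*\succeq0,\qquad t_k^*=\Delta^\top(A_k^*)^{-1}\Delta.$$
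From $M_k^*\Sigma_k^*=0$ we get $M_k^*A_k^*=M_k^*C_k$. This identity and its transpose give
$$R_k(A^*)=A_k^*M_k^*A_k^*=C_kM_k^*C_k,\qquad M_k^*C_k(A_k^*)^{-1}C_k=M_k^*C_k.$$
So $z^*=(\Sigma^*,M^*,t^*)$ is feasible, and every term of (7) vanishes at $z^*$.

**Step 5: inequality (4) and uniqueness.** Let $z$ be any feasible point, and use bars for the midpoint $\bar z=(z+z^*)/2$. It is feasible, and $\Gamma(\bar z)=\Gamma(z)/2$ because $\Gamma$ is affine.

The map $(A,B)\mapsto AB^{-1}A$ is jointly convex in the semidefinite order for $B\succ0$. Indeed, $Y\succeq AB^{-1}A$ is equivalent to the linear matrix inequality $\left(\begin{smallmatrix}Y&A\\A&B\end{smallmatrix}\right)\succeq0$. We also have
$$\tfrac12\big(A_k^2+(A_k^*)^2\big)=\bar A_k^2+\tfrac14(A_k-A_k^*)^2.$$
It follows that
$$C_k\bar M_kC_k\succeq\tfrac12\big(R_k(A)+R_k(A^*)\big)\succeq R_k(\bar A)+\tfrac{\lambda p_k}4(A_k-A_k^*)^2.$$
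Apply (7) at $\bar z$ and keep only the first term for each $k$:
$$\tfrac12\Gamma(z)\ge\sum_k\tfrac{\lambda p_k}4\operatorname{tr}\big[\bar A_k^{-1}(A_k-A_k^*)^2\big].$$
Since $\bar A_k^{-1}=2(A_k+A_k^*)^{-1}$, this is (4).

A second stationary point would give a feasible $z$ with $\Gamma(z)=0$ by Step 4, so it equals $\Sigma^*$ by (4). With Step 1, this proves the first assertion of the theorem and part (a).

**Step 6: budgets.** Let $\lambda<\lambda'$. Adding the inequalities
$$F_\lambda(\Sigma(\lambda))\le F_\lambda(\Sigma(\lambda')),\qquad F_{\lambda'}(\Sigma(\lambda'))\le F_{\lambda'}(\Sigma(\lambda))$$
gives $\pi(\lambda')\le\pi(\lambda)$. In particular, $\Sigma(\lambda)$ is locally bounded in $\lambda$.

Since $R_k$ increases with $\lambda$, an optimal point of (3) at $\lambda'$ is feasible at $\lambda$. Write $A_k$ and $A_k'$ for the optimal matrices at $\lambda$ and $\lambda'$. The objective of that point at $\lambda$ is $(\lambda'-\lambda)\sum_kp_k\operatorname{tr}A_k'$. So (4) gives
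$$\sum_kp_k\operatorname{tr}\big[(A_k+A_k')^{-1}(A_k-A_k')^2\big]\le\Big(\frac{\lambda'}\lambda-1\Big)\sum_kp_k\operatorname{tr}A_k'.\tag{8}$$
Hence $\Sigma(\lambda)$ and $\pi(\lambda)$ are continuous.

Now let $P>0$. If $\Delta\neq0$, then $J^*(P)>0$ because the $A_k$ are bounded under the budget. Suppose from now on that $J^*(P)>0$.

- Comparing with $\Sigma_k^\circ=\frac{P}{2d}I$ gives $\pi(\lambda)\le P/2+2J(\Sigma^\circ)/\lambda$. This is less than $P$ for large $\lambda$.
- Choose $\Sigma^\bullet$ with $J(\Sigma^\bullet)<J^*(P)$, for instance by making $A_0=A_1$ a large multiple of $I$. For small $\lambda$ we have $J(\Sigma(\lambda))\le J(\Sigma^\bullet)+\lambda\,\mathrm{pow}(\Sigma^\bullet)/2<J^*(P)$. This forces $\pi(\lambda)>P$.

So $\pi(\lambda)=P$ for some $\lambda$. Any $\Sigma$ with $\mathrm{pow}(\Sigma)\le P$ and $J(\Sigma)\le J(\Sigma(\lambda))$ minimizes $F_\lambda$, and therefore equals $\Sigma(\lambda)$. This proves (b).

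**Step 7: structure.** By (5),
$$A_0^*\nabla_0^*+A_1^*\nabla_1^*=\lambda(p_0A_0^*+p_1A_1^*)-\Delta\Delta^\top\big((A_0^*)^{-1}+(A_1^*)^{-1}\big).$$
If $x$ lies in both ranges, stationarity gives $\nabla_0^*x=\nabla_1^*x=0$. Then $(p_0A_0^*+p_1A_1^*)x$ is a multiple of $\Delta$. This proves (c). ∎

**Remark (zero leakage).** Suppose $J^*(P)=0$. Then $\Delta=0$, and by the compactness argument of Step 1 some pair within the budget has $A_0=A_1$. For that pair, $\Sigma_k\succeq0$ and $\Sigma_k\succeq C_{k'}-C_k$. Hence $\operatorname{tr}\Sigma_k\ge\operatorname{tr}(C_{k'}-C_k)_+$, where $(\cdot)_+$ is the positive part. The choice $\Sigma_k=(C_{k'}-C_k)_+$ is therefore within the budget, and it has $J=0$.

**Remark (more classes and weighted power).** Take any number of classes, with $C_k\succ0$ and mean differences $\Delta_{jk}$. For weights $w_{jk}\ge0$ and $W_k\succ0$, consider
$$F=2\sum_{j\ne k}w_{jk}\mathrm{KL}(Q_j\|Q_k)+\sum_k\operatorname{tr}(W_k\Sigma_k).$$
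This function is continuous and coercive on tuples of positive semidefinite matrices, and
$$R_k=A_kW_kA_k+\sum_{j\ne k}\Big[w_{kj}(A_kA_j^{-1}A_k-A_k)+w_{jk}(A_k-A_j-\Delta_{jk}\Delta_{jk}^\top)\Big].$$
Each $R_k$ is again matrix convex. The cancellation in Step 3 gives
$$\sum_k\operatorname{tr}(A_k^{-1}R_k)=\sum_k\operatorname{tr}(W_kA_k)-\sum_{j\ne k}w_{jk}\Delta_{jk}^\top A_k^{-1}\Delta_{jk}.$$
Steps 3–5 then apply with $W_k$ in place of $\lambda p_kI$ and the constraint $t_k\ge\sum_jw_{jk}\Delta_{jk}^\top A_k^{-1}\Delta_{jk}$. The gain at the midpoint is $\frac14(A_k-A_k^*)W_k(A_k-A_k^*)$. So $F$ also has a unique stationary point, given by an exact semidefinite program.

### A.2 Proofs of the corollaries

**Proof of Corollary 1.** We use a theorem of Grötschel, Lovász and Schrijver, as stated in [3, Theorem 1.1]. Suppose we know a rational feasible point of a rational semidefinite program. Suppose also that, within the affine space of the constraints, the feasible set contains the ball of known radius $r$ around this point and lies in the ball of known radius $R$. Then an exactly feasible rational point with objective within $\eta$ of the optimum can be found in time polynomial in the input size, $\log(R/r)$ and $\log(1/\eta)$.

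Call a quantity *moderate* if it is at most $2^{\mathrm{poly}(N)}$.

*The range of prices.* Let $\tau=\operatorname{tr}(C_0+C_1)+4\|\Delta\|_2^2/\delta$. The pair $\Sigma_k=\tau I-C_k$ has $J\le\delta/4$ and power at most $d\tau$. Comparing with it gives $J(\Sigma(\lambda_-))\le\delta/2$ for $\lambda_-=\delta/(2d\tau)$. Comparing with zero noise gives $\pi(\lambda)\le2J(0)/\lambda$. So $\pi(\lambda_+)\le P$ for $\lambda_+=\lambda_-+2J(0)/P$.

*Solving at one price.* Let $\lambda\in[\lambda_-,\lambda_+]$ be rational. The optimal point from Step 4 has moderate norm, since $A_k^*\succeq C_k$ and $\pi(\lambda)\le 2J(0)/\lambda_-$. By (6), for a large enough moderate $c$, the ball of radius $1/2$ around $(\Sigma_k,M_k,t_k)=(I,cI,c)$ is feasible. Add moderate bounds on all variables that keep both this ball and the optimal point feasible. The cited theorem and (4) now give a positive semidefinite approximation of $\Sigma(\lambda)$ to any accuracy $\eta$. The time is polynomial in $N$, $\log(1/\eta)$ and the bit length of $\lambda$.

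*Bisection.* Estimate $\pi(\lambda_-)$ to within $\eta$. If the estimate is at most $P+\eta$, take $\lambda=\lambda_-$. Otherwise bisect, keeping $\pi\ge P-\eta$ at the left endpoint and $\pi\le P+\eta$ at the right endpoint. By (8), polynomially many steps give a price with $|\pi(\lambda)-P|\le2\eta$. At this price, minimality of $F_\lambda$ gives $J(\Sigma(\lambda))\le J^*(P)+\lambda_+\eta$.

If $\eta\le\delta/(2\lambda_+)$, then in both cases
$$\pi(\lambda)\le P+2\eta,\qquad J(\Sigma(\lambda))\le J^*(P)+\delta/2.$$
Compute $\Sigma(\lambda)$ to within $\eta$, and scale the result down to power $P$ if it exceeds the budget. The output differs from $\Sigma(\lambda)$ by a moderate multiple of $\eta$. Since $A_k\succeq C_k\succ0$, the function $J$ has a moderate Lipschitz constant on pairs of moderate norm. So it suffices to take $1/\eta$ moderate and large enough. ∎

**Proof of Corollary 2.** By uniqueness, it suffices to check that the stated pair is stationary. The gradients (5) are block diagonal at this pair, and the conditions hold on $\mathcal U$ by construction.

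On $\mathcal U^\perp$, write $A_k=a_kI$ and choose $k$ with $u_k\le u_{k'}$. Then
$$a_{k'}=u_{k'},\qquad a_k=\max\Big\{u_k,\frac{u_{k'}}{\sqrt{1+\lambda p_ku_{k'}}}\Big\}\le a_{k'}.$$
Class $k'$ receives no noise on this block, and $R_{k'}=(a_{k'}^2/a_k+\lambda p_{k'}a_{k'}^2-a_k)I\succeq0$. For class $k$,
$$R_k=\big(a_k^2(1+\lambda p_ku_{k'})/u_{k'}-u_{k'}\big)I\succeq0,$$
with equality whenever $a_k>u_k$. These are the stationarity conditions. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Given a Gaussian pair $\Sigma$, choose $k$ with $\operatorname{tr}\Sigma_k\le\mathrm{pow}(\Sigma)$. Add independent Gaussian noise of covariance $\|\Sigma_k\|_{\rm op}I-\Sigma_k$ to both classes. By data processing, sumKL does not increase. The noise covariance of class $k$ is now a multiple of $I$, so the two covariances commute. The added power is at most $(d-1)\operatorname{tr}\Sigma_k\le(d-1)\,\mathrm{pow}(\Sigma)$.

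**Lower bounds.** Fix $\tau\in(0,1)$, let $\mathbf 1$ be the all-ones vector, and take
$$C_0=\tau I,\qquad C_1=\tau\,\mathrm{diag}(1,2,\dots,d),\qquad\Delta=\sqrt\varepsilon\,\mathbf 1.$$
The pair $\Sigma_1=\mathbf 1\mathbf 1^\top$, $\Sigma_0=\mathbf 1\mathbf 1^\top+C_1-C_0$ has $A_0=A_1\succeq\mathbf 1\mathbf 1^\top$, and so $J\le\varepsilon$. Hence $P_{\rm G}(\varepsilon)\le d+\tau d^2$.

Consider any sequence $\varepsilon\to0$ and pairs of bounded power with $J\le\varepsilon$. Pass to a convergent subsequence. Since $A_k\succeq\tau I$, formula (2) shows that the limit satisfies
$$A_0=A_1=:A,\qquad\mathbf 1^\top A^{-1}\mathbf 1\le1.$$
In particular, $\Sigma_0-\Sigma_1=C_1-C_0$ in the limit. This matrix is diagonal with distinct entries.

If the pairs commute, then the limit $\Sigma_1$ commutes with $C_1-C_0$. So $\Sigma_1$ and $A$ are diagonal. By Cauchy–Schwarz,
$$d^2\le\operatorname{tr}A\cdot\sum_iA_{ii}^{-1}\le\operatorname{tr}A.$$
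The limiting power is thus at least $d^2-\tau d^2$, and
$$\liminf_{\varepsilon\to0}\frac{P_{\rm com}(\varepsilon)}{P_{\rm G}(\varepsilon)}\ge\frac{d(1-\tau)}{1+\tau d}.$$
Letting $\tau\to0$ gives the factor $d$.

If the pairs have the Marvell form, then $C_1-C_0\in\operatorname{span}\{I,\mathbf 1\mathbf 1^\top\}$, which is false for $d\ge2$. So $P_{\rm M}(\varepsilon)\to\infty$ as $\varepsilon\to0$, while $P_{\rm G}(\varepsilon)$ stays bounded. ∎

### A.4 Proof of Theorem 3

We first show that if all Gaussian perturbations within a budget leak, then one quadratic score witnesses this for all of them. We then show that a clipped version of this score also works against arbitrary noise of smaller power.

For a polynomial $q$ on $\mathbb R^d$ of degree at most two, let $H$ be its Hessian, and put
$$m=\mathbb Eq(g^{(1)})-\mathbb Eq(g^{(0)}),\qquad V=\tfrac12\sum_k\operatorname{Var}q(g^{(k)}),\qquad G_k=\mathbb E\big[\nabla q(g^{(k)})\nabla q(g^{(k)})^\top\big].$$

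**Lemma 1.** *Let $P'>0$ and $0<\beta<1/2$. Suppose every Gaussian perturbation of power at most $P'$ has $J>\beta/(1-2\beta)$. Then there are $q$ and $\mu\ge0$ with*
$$\tfrac12G_1-H\preceq\mu p_1I,\qquad\tfrac12G_0+H\preceq\mu p_0I,\tag{9}$$
$$2m-V-\mu P'>\beta.\tag{10}$$

*Proof.* Define
$$\Phi(\Sigma,q)=2m-V-\operatorname{tr}\big[(\tfrac12G_1-H)\Sigma_1\big]-\operatorname{tr}\big[(\tfrac12G_0+H)\Sigma_0\big].$$
This function is continuous and affine in $\Sigma$. It is concave in $q$, because $m$ and $H$ are linear in $q$, while $V$ and $\operatorname{tr}(G_k\Sigma_k)$ are nonnegative quadratic forms in $q$.

Fix Gaussian noise with $\mathrm{pow}(\Sigma)\le P'$. Define $\tilde m$ and $\tilde V$ like $m$ and $V$, but with $\tilde g^{(k)}$ in place of $g^{(k)}$. For Gaussian $n$, the three terms on the right of
$$q(g+n)=q(g)+\nabla q(g)^\top n+\tfrac12n^\top Hn\tag{11}$$
are uncorrelated. Hence
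$$\tilde m=m+\tfrac12\operatorname{tr}[H(\Sigma_1-\Sigma_0)],\qquad\tilde V\ge V+\tfrac12\sum_k\operatorname{tr}(G_k\Sigma_k).$$
So $\Phi\ge2\tilde m-\tilde V$. Rescaling $q$ shows that $\sup_q\Phi(\Sigma,q)\ge\tilde m^2/\tilde V$ for any quadratic with $\tilde m\neq0$. We claim that this supremum exceeds $\beta$.

Suppose first that $J<\infty$, and take $q=\ln(dQ_1/dQ_0)$. Then $\tilde m=J$. In suitable affine coordinates, $Q_0=\mathcal N(0,I)$ and $Q_1=\mathcal N(\nu,\mathrm{diag}(a_i))$. With $r_i=a_i+a_i^{-1}-2$,
$$J=\sum_i\Big[\tfrac12r_i+\tfrac12\nu_i^2(1+a_i^{-1})\Big].$$
The variance of $q$ is $\sum_i[\tfrac12a_ir_i+\nu_i^2a_i]$ under $Q_1$, and $\sum_i[\tfrac12r_i/a_i+\nu_i^2/a_i^2]$ under $Q_0$. Therefore
$$\tilde V=\sum_i\Big[\tfrac12r_i\big(1+\tfrac{r_i}2\big)+\tfrac12\nu_i^2(1+a_i^{-1})(1+r_i)\Big]\le J(1+2J),$$
where we used $0\le r_i\le2J$. So $\sup_q\Phi\ge J/(1+2J)>\beta$.

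If $J=\infty$, choose $k$ and $x\ne0$ with $A_kx=0$. Take $q(z)=(x^\top(z-\bar g^{(k)}))^2$. It vanishes almost surely under $Q_k$. Under $Q_{k'}$ it has a mean $\sigma>0$ and variance at most $2\sigma^2$. So $\sup_q\Phi\ge1>\beta$, and the claim holds.

The set of pairs with power at most $P'$ is compact and convex. The lower semicontinuous function $\sup_q\Phi$ attains its minimum there, so this minimum exceeds $\beta$. Sion's theorem [12] allows us to exchange minimum and supremum for a continuous convex–concave function on convex sets when the minimizing set is compact. It gives a single $q$ with $\min_\Sigma\Phi(\Sigma,q)>\beta$. This minimum equals $2m-V-\mu P'$, where $\mu$ is the least nonnegative number satisfying (9). ∎

**Lemma 2.** *Let $q,\mu$ satisfy (9). For $s\in(0,1]$ and $c\in\mathbb R$, put $q_1=s(q-c)$ and $q_0=-q_1$. Let $\varphi$ be nondecreasing and $L$-Lipschitz, with $\varphi(y)+\kappa y^2/2$ convex for some $\kappa\ge0$. Then every independent zero-mean noise $n$ of finite variance satisfies*
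$$\mathbb E\varphi\big(q_k(g^{(k)}+n)\big)\ge\mathbb E\varphi\big(q_k(g^{(k)})\big)-s\mu\big(\tfrac12Lp_k+\kappa\big)\mathbb E\|n\|_2^2.$$

*Proof.* Since $G_0,G_1\succeq0$, (9) shows that the Hessian of $q_k$ is at least $-s\mu p_kI$. Adding the two inequalities in (9) gives $G_k\preceq2\mu I$.

Put $Z=q_k(g^{(k)})$ and $U=\nabla q_k(g^{(k)})^\top n$. By (11), monotonicity and the Lipschitz bound,
$$\varphi\big(q_k(g^{(k)}+n)\big)\ge\varphi(Z+U)-\tfrac12Ls\mu p_k\|n\|_2^2.$$
We have $\mathbb E[U\mid g^{(k)}]=0$. Conditional Jensen applied to $\varphi(y)+\kappa y^2/2$ gives
$$\mathbb E\varphi(Z+U)\ge\mathbb E\varphi(Z)-\tfrac\kappa2\,\mathbb EU^2.$$
Finally, independence gives $\mathbb EU^2=s^2\operatorname{tr}(G_k\operatorname{Cov}n)\le2s\mu\,\mathbb E\|n\|_2^2$. ∎

For parts (a) and (b), fix any $P>P_{\rm all}(\varepsilon)$ and a perturbation of power at most $P$ with $\mathrm{sumKL}\le\varepsilon$. Let $\rho_k$ be the density of its law $Q_k$ with respect to a common dominating measure. It suffices to prove each bound with $P$ in place of $P_{\rm all}(\varepsilon)$.

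**Proof of (a).** Put $P'=4P/p$ and $\beta=\varepsilon+4\varepsilon^2<1/2$. Since $1/\beta\ge1/\varepsilon-4$, we have $\beta/(1-2\beta)\le\varepsilon/(1-6\varepsilon)$. If the bound fails, Lemma 1 therefore gives $q,\mu$ satisfying (9) and (10). In particular, $m>0$.

Let $\psi(y)$ be $y$ clipped to $[-2,2]$, and let $\varphi=2\psi-\psi^2/2$. Then $\varphi(y)\ge2y-y^2/2$, and Lemma 2 applies with $L=4$ and $\kappa=1$. For every $y$,
$$\rho_1\varphi(y)+\rho_0\varphi(-y)=2\psi(\rho_1-\rho_0)-\tfrac12\psi^2(\rho_1+\rho_0)\le\frac{2(\rho_1-\rho_0)^2}{\rho_1+\rho_0}\le(\rho_1-\rho_0)\ln\frac{\rho_1}{\rho_0}.$$
The last step is the inequality between the logarithmic and arithmetic means. Setting $y=q_1$ and integrating gives
$$\varepsilon\ge\sum_k\mathbb E\varphi\big(q_k(\tilde g^{(k)})\big).$$

Choose $c$ so that $\mathbb Eq_k(g^{(k)})=sm/2$ for both $k$. Since $p\le1/2$,
$$\sum_k(2p_k+1)\,\mathbb E\|n^{(k)}\|_2^2\le(2+1/p)P\le P'/2.$$
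Lemma 2 now yields, for all $s\in(0,1]$,
$$\varepsilon\ge2sm-s^2\big(V+m^2/4\big)-s\mu P'/2.\tag{12}$$

By (10), $\mu P'/2<m-V/2$. So (12) implies $\varepsilon>sm-(sm)^2/4$ for all $s\le1/2$. As $\varepsilon<1$, no such $s$ has $sm=2$, and thus $m<4$. Taking $s=1/2$ gives $\varepsilon>m/2-m^2/16>m/4$.

Finally, take $s=1$ in (12) and use (10):
$$\varepsilon>\beta-m^2/4>\beta-4\varepsilon^2=\varepsilon.$$
This is a contradiction. ∎

**Proof of (b).** Put $\ell=\ln(1/p)$, $P'=20P/(p\ell)$ and $\beta=41\varepsilon$. For $\varepsilon\le1/500$ we have $\beta<1/2$ and $\beta/(1-2\beta)\le50\varepsilon$. If the bound fails, Lemma 1 again gives $q,\mu$. By (10), $m>\beta/2$ and $V<2m$. Choose
$$s=\frac{\beta}{20m}<\frac1{10},\qquad c=\mathbb Eq(g^{(0)}).$$

Let $b=1+\ell/2$ and define
$$\chi(y)=\begin{cases}y,&y\le0,\\y-y^2/(4b),&0\le y\le2b,\\b,&y\ge2b.\end{cases}$$
Then $y-y^2/4\le\chi(y)\le y$. Integrating $\rho_1\ln(\rho_1/\rho_0)\ge\rho_1r+\rho_1-\rho_0e^r$ with $r=\chi(q_1)$ gives
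$$\varepsilon\ge\mathbb E\chi\big(q_1(\tilde g^{(1)})\big)+\mathbb E\big[1-e^{\chi(-q_0(\tilde g^{(0)}))}\big].\tag{13}$$

*Removing the noise.* Apply Lemma 2 to the first term with $\varphi=\chi$, $L=1$ and $\kappa=1/(2b)$. Apply it to the second term with $\varphi(y)=1-e^{\chi(-y)}$ and $L=\kappa=e^b=e/\sqrt p$. Replacing $\tilde g^{(k)}$ by $g^{(k)}$ in (13) then costs at most
$$s\mu P\max\Big\{\frac12+\frac1{2bp},\ \frac{5e}{2\sqrt p}\Big\}\le\frac{5s\mu P}{p\ell}=\frac{s\mu P'}4<s\Big(\frac m2-\frac V4\Big).$$
Here we used $p_0\ge1/2$, $p\ell\le1/e$, $\sqrt p\,\ell\le2/e$ and (10).

*The noiseless terms.* The first is at least $sm-\frac14s^2\big(m^2+\operatorname{Var}q(g^{(1)})\big)$.

For the second, let $Z=q_1(g^{(0)})$. It has mean zero, and $\operatorname{Var}Z\le2s^2V<4s^2m<1/8$. After a rotation,
$$Z=\sum_i\big[\alpha_iz_i+\tfrac12\theta_i(z_i^2-1)\big]$$
with independent standard normal $z_i$. Since $\operatorname{Var}Z=\sum_i(\alpha_i^2+\theta_i^2/2)$, we have $|\theta_i|\le1/2$. Therefore
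$$\ln\mathbb Ee^Z=\sum_i\Big[\frac{\alpha_i^2}{2(1-\theta_i)}-\frac{\ln(1-\theta_i)+\theta_i}2\Big]\le\operatorname{Var}Z.$$
So the second noiseless term is at least $1-\mathbb Ee^Z\ge-\frac54\operatorname{Var}Z$.

Combining these estimates gives
$$\varepsilon>\frac{sm}2-\frac{(sm)^2}4+sV\Big(\frac14-\frac52s\Big)\ge\frac\beta{40}\Big(1-\frac\beta{40}\Big)>\frac{41}{40}\cdot\frac{79}{80}\,\varepsilon>\varepsilon.$$
This is a contradiction. ∎

**Proof of (c).** For Gaussian noise with $J\le\varepsilon$, formula (2) and Cauchy–Schwarz give
$$2\varepsilon\ge\Delta^\top A_k^{-1}\Delta\ge\frac1{\Delta^\top A_k\Delta}.$$
Hence $\operatorname{tr}\Sigma_k\ge\frac1{2\varepsilon}-\frac16\ge\frac1{3\varepsilon}$ for both $k$. This is the bound on $P_{\rm G}$.

For the bound on $P_{\rm all}$, let $\ell=\ln(1/p)\ge\ln2$ and put
$$\gamma_1=\frac{\varepsilon}{2(1-p)\ell}\le\frac12,\qquad\gamma_0=p\gamma_1.$$
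Use the zero-mean noise
$$n^{(k)}=\frac{\xi_k-\gamma_k}{\gamma_1-\gamma_0}\,\Delta,\qquad\xi_k\sim\mathrm{Bernoulli}(\gamma_k).$$
The vector $\bar g^{(k)}-\gamma_k\Delta/(\gamma_1-\gamma_0)$ does not depend on $k$, and $C_0=C_1$. So $\tilde g^{(k)}$ is obtained from $\xi_k$ by a channel that does not depend on $k$. By data processing,
$$\mathrm{sumKL}\le(\gamma_1-\gamma_0)\ln\frac{\gamma_1(1-\gamma_0)}{\gamma_0(1-\gamma_1)}\le(1-p)\gamma_1(\ell+\ln2)\le\varepsilon.$$
The power is at most
$$\frac{p\gamma_1+(1-p)\gamma_0}{(\gamma_1-\gamma_0)^2}\le\frac{2p}{(1-p)^2\gamma_1}=\frac{4p\ell}{(1-p)\varepsilon}\le\frac{8p\ell}\varepsilon.$$
∎
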